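# The Mirror Descent Analysis of Thompson Sampling Is Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmert and Lattimore [19] showed that regret bounds for online stochastic mirror descent transfer to Thompson sampling. We prove the converse, with no loss in the leading constant. In every symmetric, non-degenerate partial monitoring game with finitely many actions, the Bayesian regret of Thompson sampling under the worst prior on loss sequences, divided by $\sqrt n$, converges. The limit equals the best bound obtainable from a mirror descent potential and an unbiased estimator. Viewed as a function of the law $q$ of the optimal action, this limit is itself the optimal potential. For $k$-armed bandits it is within one of $\sum_a\sqrt{q_a}$. For linear bandits on any action set in general position, the entropy bound of Russo and Van Roy is sharp, including its constant, when the dimension $d$ is large and the entropy is much larger than $\log d$.

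## 1 Introduction

The main tool for analysing Thompson sampling (TS) under a general prior is the information ratio of Russo and Van Roy [16]. Their argument needs no independence between rounds [5], and the entropy in it can be replaced by any convex potential [13]. Zimmert and Lattimore [19] found a common source for these bounds: a potential and an estimator that make online stochastic mirror descent (OSMD) stable also control the information ratio. Informally,

$$\text{worst-case Bayesian regret of TS}\ \le\ \text{best bound provable for mirror descent}.$$

Does mirror descent describe Thompson sampling, or only bound it? There is reason to expect slack. The right-hand side adds up one-round worst cases and remains valid against an adversary who watches the learner. A prior fixes every loss in advance. Under partial feedback it cannot know the learner's posterior, which depends on the learner's private randomisation. We show that asymptotically there is nevertheless no slack.

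**Contribution** Our main result, Theorem 3, turns the display into an equality of leading constants, separately for every law of the optimal action. Three consequences follow.

- Any $\sqrt n$ bound for TS that holds for all priors, however it was proved, is matched by a mirror descent algorithm, even against adaptive adversaries. This is a strong form of the main open problem in [19].
- An adaptive adversary can do no more harm to TS than a prior can.
- TS has $O(\sqrt n)$ regret for all priors exactly when every two actions can be compared, with bounded estimates, by playing only those two.

The theorem also singles out a canonical potential for each game. We show that this is essentially the $1/2$-Tsallis entropy for $k$-armed bandits, and the square root of the Shannon entropy for generic linear bandits.

**Related work** The closest result is by Lattimore and György [12], who convert a bound on the information ratio for a given potential into a mirror descent algorithm. They start from a particular kind of proof, whereas we start from the actual regret of TS and must find the potential. Lattimore [11] and Foster et al. [8] relate information ratios to the minimax regret, up to factors depending on the game or the horizon. Such results give no matching lower bound for TS, which need not be minimax optimal. Exact asymptotics for a particular Gaussian prior appear in [17].

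With full information, Srebro et al. [18] build a near-optimal potential from the value of the game. Concave value functions, and differential equations for their $\sqrt n$ term, are classical in repeated games with incomplete information [2, 14, 6]. In those analyses the opponent knows the learner's state. Our construction removes that requirement, using the trading schedule of Kyle [10] and the van Trees inequality [9]. We also use a duality for unbiased estimators in the manner of Barankin [4], and a gluing device similar to that of Richberg [15].

**Notation** Proofs not given in the main text are in the appendix. The probability simplex in $\mathbb R^k$ is $\Delta$ and its relative interior is $\Delta_+$. For $B\subseteq[k]$ we identify $\mathbb R^B$ with the vectors vanishing outside $B$, write $x_B$ for the restriction of $x$, and let $T_B=\{v\in\mathbb R^B:\sum_i v_i=0\}$. For $x\ge0$ let $|x|=\sum_i x_i$. We write $\|v\|_H^2=\langle v,Hv\rangle$. If $H$ is positive definite on a subspace, then $\|g\|_{H^{-1}}^2=\sup_v\,(2\langle v,g\rangle-\|v\|_H^2)$, with $v$ ranging over that subspace. The Bregman divergence of $F$ is $D_F$. Asymptotic notation treats the game as fixed.

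**Partial monitoring** A game has $k\ge2$ actions, an arbitrary outcome set $\mathcal Z$, a loss map $\ell:\mathcal Z\to[-1/2,1/2]^k$ and signal maps $\Phi_a:\mathcal Z\to\Sigma$. In round $t$ the learner plays $A_t$, suffers $\ell_{A_t}(Z_t)$ and sees only $\Phi_{A_t}(Z_t)$. Throughout we assume:

- **(A1)** There is an involution $z\mapsto-z$ of $\mathcal Z$ with $\ell(-z)=-\ell(z)$, such that $\Phi_a(z)=\Phi_a(z')$ implies $\Phi_a(-z)=\Phi_a(-z')$.
- **(A2)** No $\Phi_a$ is constant.
- **(A3)** Each action is the unique smallest coordinate of some vector in the convex hull of $\ell(\mathcal Z)$.

The adversarial regret is $\mathfrak R_n=\max_a\mathbb E\sum_{t\le n}(\ell_{A_t}(Z_t)-\ell_a(Z_t))$. An adaptive adversary may choose $Z_t$ as a function of the earlier actions.

A finitely supported law $\mu$ on $\mathcal Z$ is *symmetric* if $\mu(z)=\mu(-z)$, and a function $\psi$ is *odd* if $\psi(-z)=-\psi(z)$. We write $\psi^a=\mathbb E_\mu[\psi\mid\Phi_a]$. By (A1), $\psi^a$ is odd when $\psi$ is odd and $\mu$ is symmetric.

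**Examples** After subtracting $1/2$ from the usual losses, the assumptions hold for bandits, for full information, and for graph feedback when every vertex has an out-neighbour. They also hold for the linear bandits of Section 4.

**Bayesian setting** A prior is a finitely supported law on $\mathcal Z^n$ under which the action $A^*$ with the smallest total loss is unique. Let $\mathbb E_t$ denote conditioning on the first $t$ actions and signals. TS draws $A_t$ from $X_t=\mathbb E_{t-1}[e_{A^*}]$, and its Bayesian regret is $\mathbb E\sum_{t\le n}\langle X_t-e_{A^*},\ell(Z_t)\rangle$. We define

$$\mathfrak{BR}_n^*(q)=\text{the supremum of the Bayesian regret of TS over priors with }A^*\sim q.$$

By (A3), such priors exist for every $q\in\Delta$ once $n$ is large.

## 2 Mirror descent and the worst prior

An estimator is a map $E:\Delta_+\times[k]\times\Sigma\to\mathbb R^k$. We call it unbiased if $\sum_aq_aE(q,a,\Phi_a(z))-\ell(z)$ is always a multiple of $\mathbf 1$. Such shifts do not affect mirror descent on the simplex. As in [19], the stability of a potential $F$ and estimator $E$ is

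$$\operatorname{stab}(q,z;\eta)=\frac2{\eta^2}\sum_aq_a\max_{y\in\Delta}\Big(\eta\langle q-y,E(q,a,\Phi_a(z))\rangle-D_F(y,q)\Big).$$

The usual analysis balances the diameter of $F$ against its stability. We let one function measure both.

**Definition 1.** A continuous function $W:\Delta\to[0,\infty)$ is a *certificate* if:

(a) $F=-W$ is Legendre relative to the affine hull of $\Delta$;

(b) for some unbiased estimator and some $\eta_0>0$, we have $\operatorname{stab}(q,z;\eta)\le W(q)$ for all $q\in\Delta_+$, $z\in\mathcal Z$ and $\eta\le\eta_0$.

Let $M(q)$ be the infimum of $W(q)$ over all certificates.

The next lemma is the transfer theorem of [19] and its adversarial counterpart, with a learning rate that increases over time.

**Lemma 2.** *Let $W$ be a certificate. There is a sequence $c_n=\sqrt n+o(1)$ such that:*

*(a) $\mathfrak{BR}_n^*(q)\le c_nW(q)$ for all $q\in\Delta$. The same bound holds for TS if the adversary first draws any comparator $A^*\sim q$ and a finitely valued seed, and then chooses the outcomes adaptively.*

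*(b) Mirror descent with potential $-W$, in its follow-the-regularised-leader form, has $\mathfrak R_n\le c_n\max W$ against every adaptive adversary.*

Our main theorem says that part (a) cannot be improved.

**Theorem 3.** *If a certificate exists, then for every $q\in\Delta$,*

$$\lim_{n\to\infty}\frac{\mathfrak{BR}_n^*(q)}{\sqrt n}=M(q).$$

*Moreover, for every $\varepsilon>0$ a single certificate satisfies $W\le M+\varepsilon$ on all of $\Delta$, so $M$ is continuous. If no certificate exists, the limit is infinite for every $q\in\Delta_+$.*

**Corollary 4.** *The limit $\kappa=\lim_n\sup_q\mathfrak{BR}_n^*(q)/\sqrt n$ exists in $[0,\infty]$ and has the following properties.*

*(a) If $\kappa<\infty$, then for every $\varepsilon>0$ some mirror descent algorithm with unbiased estimates has $\mathfrak R_n\le(\kappa+\varepsilon)\sqrt n$ against adaptive adversaries for all large $n$.*

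*(b) Allowing the adaptive adversaries of Lemma 2(a) does not change $\kappa$.*

*(c) Refining the signals, while preserving (A1), cannot increase $\kappa$.*

*(d) $\kappa<\infty$ if and only if for all actions $i,j$ there are bounded functions $u_{ij},w_{ij}$ with*

$$\ell_i(z)-\ell_j(z)=u_{ij}(\Phi_i(z))-w_{ij}(\Phi_j(z))\quad\text{for all }z.\tag{1}$$

**The stability coefficient** For a constant learning rate, the bound in [19] is $\sqrt{2n\cdot\text{diameter}\cdot\text{stability}}$. Both factors are at most $\max W$ for a certificate. Hence that bound, for a suitable instance of OSMD, is asymptotically within a factor $\sqrt2$ of the true worst-case regret of TS.

**Stability and the information ratio** The proof passes through an infinitesimal bound on the information ratio. Let $q\in\Delta$ have support $B$, and let $H$ be positive semidefinite on $T_B$. A function $V$ has *curvature at most $H$ at $q$* if, for some vector $g$,

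$$V(q+v)\ge V(q)+\langle g,v\rangle-\tfrac12\|v\|_H^2-o(\|v\|_2^2)\qquad\text{as }v\to0\text{ in }T_B.$$

**Definition 5.** A concave function $V:\Delta\to[0,\infty)$ is *locally stable* if, whenever it has curvature at most $H$ at a point $q$ with support $B$,

$$2\,\mathbb E_\mu\langle\psi,\ell\rangle\le V(q)+\sum_{a\in B}q_a\,\mathbb E_\mu\|\psi^a\|_H^2\tag{2}$$

for every symmetric $\mu$ and every odd $\psi:\mathcal Z\to T_B$.

Here $\psi$ represents a small correlation between the outcome and the optimal action. The left side is the regret it causes, and the last term is the information it releases.

**Lemma 6.** *The function $V(q)=\liminf_n\mathfrak{BR}_n^*(q)/\sqrt n$ is concave with values in $[0,\infty]$. If it is finite, then it is locally stable.*

**Lemma 7.** *For every locally stable $V$ and every $\varepsilon>0$ there is a certificate $W\le V+\varepsilon$.*

*Proof of Theorem 3.* Let $V$ be as in Lemma 6. Being concave and nonnegative, it is either finite on $\Delta$ or infinite on $\Delta_+$. In the second case Lemma 2 shows that no certificate exists. In the first case certificates exist by Lemmas 6 and 7, and

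$$V(q)\le\limsup_n\mathfrak{BR}_n^*(q)/\sqrt n\le M(q)\le V(q).$$

The middle inequality is Lemma 2. The last inequality and the uniform approximation are Lemma 7. ∎

The proof also shows that, when finite, **$M$ is the smallest locally stable function**. This is how we compute it later.

**Restarting Thompson sampling** To prove Lemma 6 we concatenate priors. Consider a prior built in four stages.

1. A *block* of $b$ outcomes is drawn together with a message $Y$ of $O(\log n)$ bits. Both lengths are deterministic.
2. The message is written into the next $O(\log^2n)$ outcomes, using the code below.
3. A *correction*, determined by the block, cancels the block's total loss vector. Its length is determined by $Y$.
4. The remaining $n'\ge n/2$ outcomes are drawn from a prior $\nu_Y$, independently of everything else given $Y$. Under $\nu_Y$ the optimal action has law $Q=Q(Y)$, and TS has regret at least $\mathfrak{BR}_{n'}^*(Q)-1$.

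**Lemma 8.** *If $r$ is the expected regret of TS during the block, then*

$$\mathfrak{BR}_n^*(\mathbb EQ)\ge r+\mathbb E\,\mathfrak{BR}_{n'}^*(Q)-O(\log^2n).$$

*Proof.* By (A2), choose outcomes $z_{a,0},z_{a,1}$ that action $a$ distinguishes. Encode a bit $i$ by the cycle $z_{1,i},-z_{1,i},\dots,z_{k,i},-z_{k,i}$, repeated $\lceil3k\log n\rceil$ times. The first three stages then have total loss zero. Hence $A^*$ is the optimal action of the last stage, and its law is $\mathbb EQ$.

In each round of the code, the signal either determines the bit or is the same for both values. In the latter case the posterior does not change. So until the bit is read, $X_t$ is constant and gives some action probability at least $1/k$. Each cycle therefore reveals the bit with probability at least $1/k$, and the whole message is read with probability $1-O(n^{-2})$.

Condition on any history in which the message has been read. The last stage then has law $\nu_Y$ and is independent of all earlier outcomes. During the correction we have $X_t=Q$ with $A^*$ independent of the outcomes, so the expected regret is zero. Afterwards the learner is exactly TS for $\nu_Y$. The regret in any round lies in $[-1,1]$, so the code and the failure event together cost $O(\log^2n)$. ∎

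The block will hide a nearly Gaussian vector in the losses, with an amplitude that grows so that the learner discovers it at a steady rate. Announcing the vector then brings the posterior to a point chosen by the prior, whichever actions were played. A greedy learner could profit from these drifts, but TS only tracks the law of $A^*$.

*Proof of Lemma 6.* Apply Lemma 8 with an empty block. This gives $V(\mathbb EQ)\ge\mathbb EV(Q)$ for every finitely valued $Q$. Since $\mathfrak{BR}_n^*(e_a)=0$, taking $Q$ to be a vertex shows that $V\ge0$, and concavity follows.

Now suppose $V$ is finite. Fix $q,B,H,\mu,\psi$ as in Definition 5, and fix $\varepsilon>0$.

*Step 1: Choosing coordinates.* Equip the odd real functions on the support of $\mu$ with the inner product

$$(f,g)\mapsto\sum_aq_a\mathbb E_\mu[f^ag^a]+\varepsilon\,\mathbb E_\mu[fg].$$

Let $\phi=(\phi_1,\dots,\phi_m)$ be an orthonormal basis, so that

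$$\sum_aq_a\mathbb E_\mu[\phi^a(\phi^a)^\top]\preceq I.\tag{3}$$

Let $\Pi$ be the orthogonal projection onto $T_B$, and put $G=H+\varepsilon I$ on $T_B$. Define

$$L=\mathbb E_\mu[(\Pi\ell)\phi^\top],\qquad J=G^{-1}L,\qquad S=L^\top G^{-1}L\succeq0.$$

It suffices to prove $\operatorname{tr}S\le V(q)$. Indeed, writing $\psi=J_0\phi$, we have

$$2\mathbb E_\mu\langle\psi,\ell\rangle=2\operatorname{tr}(J_0^\top L)\le\operatorname{tr}S+\operatorname{tr}(J_0^\top GJ_0)=\operatorname{tr}S+\sum_aq_a\mathbb E_\mu\|\psi^a\|_G^2+\varepsilon\mathbb E_\mu\|\psi\|_G^2,$$

and (2) follows as $\varepsilon\to0$.

*Step 2: The prior.* Fix $\delta\in(0,1)$. Choose an even density $f^2$ on $\mathbb R$, with $f$ smooth and compactly supported, whose Fisher information is at most $1$ and whose variance is at most $1+\delta$. A smoothly truncated and rescaled Gaussian will do. Let $\xi\in\mathbb R^m$ have independent coordinates with this density, and call its joint density $\pi$.

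Round the coordinates of $\xi$ independently and without bias to a fine grid. The result $\hat\xi$ takes finitely many values and has covariance at most $(1+2\delta)I$. Let $\theta\in(0,1/5)$ be small enough that

$$Q=q+\sqrt\theta\,J\hat\xi$$

always lies in $\Delta$. Set

$$b=\lfloor\theta n\rfloor,\qquad N=\frac b{1-\delta},\qquad\beta_t=\frac{\sqrt N}{N-t+1}\quad(t\le b).$$

Given $\xi$, draw the block independently over time, and independently of $\hat\xi$, with

$$\mathbb P(Z_t=z\mid\xi)=\mu(z)\big(1-\beta_t\langle\xi,\phi(z)\rangle\big).$$

These are probability distributions for large $n$, because $\phi$ is odd and $\beta_t\le1/(\delta\sqrt N)$.

The correction appends the rarer member of each pair $\{z,-z\}$ until both have occurred equally often. Its length is at most $b$, and is $o(n)$ in probability by the law of large numbers. The message consists of $\hat\xi$ and this length. Thus $n'\ge n/2$ for large $n$, and $n'/n\to1-\theta$ in probability.

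*Step 3: Regret in the block.* Given $\xi$ and the block, $A^*$ has law $q+\sqrt\theta J\xi$. Hence $X_t=q+\sqrt\theta J\,\mathbb E_{t-1}\xi$ for $t\le b$. Also $\mathbb E[\Pi\ell(Z_t)\mid\xi]=-\beta_tL\xi$. The expected regret in round $t$ is therefore

$$\sqrt\theta\,\beta_t\operatorname{tr}(SC_t),\qquad C_t=\mathbb E\big[(\xi-\mathbb E_{t-1}\xi)(\xi-\mathbb E_{t-1}\xi)^\top\big].\tag{4}$$

We bound $C_t$ by the van Trees argument. Consider the joint density of $\xi$ and the first $t-1$ actions and signals. The action probabilities are functions of the history alone, so the gradient in $\xi$ of the log-density is

$$\Lambda=\nabla\log\pi(\xi)-\sum_{s<t}\frac{\beta_s\phi^{A_s}(Z_s)}{1-\beta_s\langle\xi,\phi^{A_s}(Z_s)\rangle}.$$

Given $\xi$, the terms of the sum are martingale differences. Moreover $\mathbb P(A_s=a)=q_a$. By (3), uniformly in $t\le b$,

$$\mathbb E[\Lambda\Lambda^\top]\preceq(1+o(1))\Big(1+\sum_{s<t}\beta_s^2\Big)I\preceq(1+o(1))\,\beta_t\sqrt N\,I.$$

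The second inequality telescopes, using $\beta_s^2\le\frac N{N-s}-\frac N{N-s+1}$.

For every unit vector $v$, integration by parts in $\xi$ gives $\mathbb E[\langle v,\xi-\mathbb E_{t-1}\xi\rangle\langle v,\Lambda\rangle]=-1$. By Cauchy–Schwarz, $C_t\succeq(1-o(1))I/(\beta_t\sqrt N)$. Since $S\succeq0$, summing (4) yields

$$r\ge(1-o(1))\frac{\sqrt\theta\,b}{\sqrt N}\operatorname{tr}S=(1-o(1))\,\theta\sqrt{(1-\delta)n}\,\operatorname{tr}S.$$

*Step 4: Passing to the limit.* Apply Lemma 8, divide by $\sqrt n$ and let $n\to\infty$. As $Q$ takes finitely many values,

$$V(q)\ge\theta\sqrt{1-\delta}\,\operatorname{tr}S+\sqrt{1-\theta}\;\mathbb EV(q+\sqrt\theta J\hat\xi).$$

The curvature assumption and $J^\top HJ\preceq S$ show that the last expectation is at least $V(q)-\frac\theta2(1+2\delta)\operatorname{tr}S-o(\theta)$. Letting $\theta\to0$ gives

$$V(q)\ge\big(2\sqrt{1-\delta}-1-2\delta\big)\operatorname{tr}S.$$

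Finally let $\delta\to0$. ∎

## 3 Bandits

Take $\mathcal Z=[-1/2,1/2]^k$, $\ell(z)=z$ and $\Phi_a(z)=z_a$. The $1/2$-Tsallis entropy underlies the INF algorithm [1] and gives the bound $\sqrt{2kn}$ for TS [13]. Up to an additive constant, it is the worst-case regret of TS itself.

**Theorem 9.** *For $k$-armed bandits and every $q\in\Delta$,*

$$\sum_a\sqrt{q_a}-1\ \le\ \lim_{n\to\infty}\frac{\mathfrak{BR}_n^*(q)}{\sqrt n}\ \le\ \sum_a\sqrt{q_a}.$$

*In particular $\sqrt k-1\le\kappa\le\sqrt k$. When $k=2$ the limit is exactly $\sqrt{q_1q_2}$.*

## 4 Linear bandits

Let the actions be the $k$ vertices of a polytope in $\mathbb R^d$. The outcomes are the affine functions with values in $[-1/2,1/2]$ on the polytope, and the learner observes its own loss. The actions are in *general position* if $k>d$ and any $d+1$ of them are affinely independent.

Write $\operatorname{Ent}(q)=-\sum_aq_a\log q_a$. The argument of Russo and Van Roy [16] bounds the regret of TS by $\sqrt{dn\operatorname{Ent}(q)/2}$. It uses nothing about the actions except their dimension, so one might expect their geometry to allow improvements. At long horizons it generically allows almost none.

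**Theorem 10.** *For $d\ge2$, every action set in general position and every $q\in\Delta$,*

$$\frac{d-1}2\big(\operatorname{Ent}(q)-\log d\big)\ \le\ \lim_{n\to\infty}\frac{\mathfrak{BR}_n^*(q)^2}{n}\ \le\ \frac d2\operatorname{Ent}(q).$$

In particular, $\kappa=(1+o(1))\sqrt{d\log(k)/2}$ as $d\to\infty$ and $\log k/\log d\to\infty$, uniformly over such action sets.

## 5 Discussion

The worst-case Bayesian regret of Thompson sampling, the best mirror descent bound and the smallest solution of the local information ratio inequality are the same function. The Tsallis and Shannon entropies work in both analyses because, in the games where they are used above, they nearly compute this function.

**Open problems** Theorem 3 is asymptotic for a fixed game. We give no rate of convergence and no efficient way to compute the potential. Our priors vary over time, so the lower bounds do not cover the smaller class of stochastic environments. The potential lives on the simplex over actions. A converse for the modified TS of [19], with a general sampling scheme and a low-dimensional potential, is not proved here, and neither is a version without symmetry. Finally, a learner who does not match probabilities can exploit our priors, so the theorem does not determine the minimax regret against oblivious adversaries.

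## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[2] R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[3] S. Banach. Sur le problème de la mesure. *Fundamenta Mathematicae*, 4, 1923.

[4] E. Barankin. Locally best unbiased estimates. *Annals of Mathematical Statistics*, 20, 1949.

[5] S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[6] B. De Meyer. Repeated games and partial differential equations. *Mathematics of Operations Research*, 21, 1996.

[7] L. Evans and R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[8] D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

[9] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

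[10] A. Kyle. Continuous auctions and insider trading. *Econometrica*, 53, 1985.

[11] T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022.

[12] T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

[13] T. Lattimore and Cs. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

[14] J.-F. Mertens and S. Zamir. The normal distribution and repeated games. *International Journal of Game Theory*, 5, 1976.

[15] R. Richberg. Stetige streng pseudokonvexe Funktionen. *Mathematische Annalen*, 175, 1968.

[16] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

[17] P. Singhvi, Y. Zou and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.

[18] N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

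[19] J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019.

## A Proof of Lemma 2

Set $s_n=1/\eta_0$ and $s_{t-1}=s_t+1/(2s_t)$. Then $s_{t-1}^2=s_t^2+1+1/(4s_t^2)$, so $s_0^2=n+O(\log n)$. We take $c_n=s_0$ and write $\hat\ell_t=E(X_t,A_t,\Phi_{A_t}(Z_t))$.

(a) Given the past, $A_t$ is independent of $(Z_t,A^*)$, for both kinds of adversary. If $X_t\in\Delta_+$, then unbiasedness and the tower rule give, as in [19],

$$\mathbb E_{t-1}\langle X_t-e_{A^*},\ell(Z_t)\rangle=\mathbb E_{t-1}\langle X_t-X_{t+1},\hat\ell_t\rangle\le\frac{W(X_t)}{2s_t}+s_t\mathbb E_{t-1}D_F(X_{t+1},X_t).$$

Because $(X_t)$ is a martingale, the right side equals $s_{t-1}W(X_t)-s_t\mathbb E_{t-1}W(X_{t+1})$. This expression and the left side are continuous in the finitely supported conditional law of $(Z_t,A^*)$. Perturbing that law extends the inequality to boundary points $X_t$. Now sum over $t$ and use $W\ge0$.

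(b) Let $\hat L_t=\sum_{s\le t}\hat\ell_s$. The algorithm samples from the maximiser $X_t$ of $s_tW(y)-\langle y,\hat L_{t-1}\rangle$, which lies in $\Delta_+$ since $F$ is Legendre. Put $\Psi_t=\max_y(s_tW(y)-\langle y,\hat L_t\rangle)$. First-order optimality of $X_t$ gives

$$\Psi_t+\langle X_t,\hat\ell_t\rangle=s_tW(X_t)-\langle X_t,\hat L_{t-1}\rangle+\max_y\big(\langle X_t-y,\hat\ell_t\rangle-s_tD_F(y,X_t)\big).$$

The conditional expectation of the right side is at most $s_{t-1}W(X_t)-\langle X_t,\hat L_{t-1}\rangle\le\Psi_{t-1}$. Sum over $t$, and use $\Psi_n\ge-\hat L_{na}$, $\Psi_0=s_0\max W$ and unbiasedness. ∎

## B Proof of Lemma 7

We first turn inequalities like (2) into estimators.

**Lemma 11.** *Let $G$ be positive definite on a Euclidean space, let $f$ be an odd function from $\mathcal Z$ to that space, and let $p_a>0$ for $a\in B$. Suppose that for all symmetric $\mu$ and odd $\psi$,*

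$$2\mathbb E_\mu\langle\psi,f\rangle\le\gamma+\sum_{a\in B}p_a\mathbb E_\mu\|\psi^a\|_G^2.$$

*Then there are bounded functions $g_a$ on $\Sigma$ such that for every $z$,*

$$\sum_{a\in B}g_a(\Phi_a(z))=f(z),\qquad\sum_{a\in B}\frac{\|g_a(\Phi_a(z))\|_{G^{-1}}^2}{p_a}\le\gamma.\tag{5}$$

*Proof.* First suppose $\mathcal Z$ is finite. Consider tuples $(g_a)$ for which each $g_a\circ\Phi_a$ is odd and the equality in (5) holds. Let $v(\mu)$ be the infimum, over such tuples, of the $\mu$-expectation of the second sum in (5).

For symmetric $\mu$ of full support this is a quadratic program with linear constraints. With the odd multiplier $2\psi$, its Lagrangian is minimised at $g_a\circ\Phi_a=p_aG\psi^a$, with value

$$2\mathbb E_\mu\langle\psi,f\rangle-\sum_ap_a\mathbb E_\mu\|\psi^a\|_G^2\le\gamma.$$

By duality the program is feasible and $v(\mu)\le\gamma$. Since $v$ is concave and nonnegative, this bound extends to every symmetric $\mu$. The second sum in (5) is an even function of $z$, and is convex and coercive in the tuple. The minimax theorem therefore gives one tuple satisfying (5) for all $z$.

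For general $\mathcal Z$, restrict each value $g_a(\sigma)$ to the compact ball $\|g\|_{G^{-1}}^2\le p_a\gamma$. The constraints (5) for each $z$ are closed in the product topology, and any finitely many can be met. Tychonoff's theorem completes the proof. ∎

*Proof of Lemma 7.* We smooth $V$ on each face, use a Tsallis term for the remaining coordinates, and glue the pieces by a minimum. Fix $\varepsilon\in(0,1)$. It is enough to obtain $W\le V+(3k+2)\varepsilon$.

**Preparations** A finite nonnegative concave function on $\Delta$ is bounded, so let $\bar V=\sup V$. Extend $V$ to the nonnegative orthant by homogeneity of degree one. The extension is concave and nonnegative, hence superadditive and nondecreasing in each coordinate.

On each edge of $\Delta$, the function $V$ is twice differentiable at some interior point. Lemma 11 at that point gives bounded functions satisfying (1). By adding a common constant, we may assume they all take values in $[0,C]$. Set

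$$K=\max\{4\bar V+6k+2,\ 9C\},\qquad\rho=(\varepsilon/K)^2,$$

and choose $\delta>0$ with $k\delta\le1$ and $2\bar V\delta/\rho\le\varepsilon$.

**The potential** Let $\omega\in\mathbb R^k$ have independent coordinates with a smooth density compactly supported in $(0,1)$. For nonempty $B$ and $0\le x\in\mathbb R^B$, define

$$U_B(x)=\mathbb EV(x+\delta|x|\omega_B).$$

This function is concave, homogeneous, smooth away from zero and at most $2\bar V|x|$. By monotonicity of $V$, the value $U_B(q_B)$ increases with $B$. Define

$$W_B(q)=U_B(q_B)+\varepsilon\sum_{i\in B}(3-q_i^2)+K\sum_{i\notin B}\sqrt{q_i},\qquad W(q)=\mathbb E\min_{B\ne\emptyset}\big(W_B(q)+\zeta_B\big),$$

where the $\zeta_B$ are independent and uniform on $[0,\varepsilon]$. Then $W$ is continuous, nonnegative and strictly concave. For $B=\{i:q_i\ge\rho\}$ we have $U_B(q_B)\le(1+\delta/\rho)V(q)$. It follows that $W\le V+(3k+2)\varepsilon$.

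Let $\lambda_B(q)$ be the probability that $B$ attains the minimum, and call $B$ *active* if $\lambda_B(q)>0$. An active $B$ satisfies $W_B(q)\le W_{B'}(q)+\varepsilon$ for every $B'$. Taking $B'=[k]$, and then $B'=B\setminus\{i\}$ when this is nonempty, shows that

$$|q_B|\ge1/2\qquad\text{and}\qquad q_i\ge\rho\ \text{ for all }i\in B.\tag{6}$$

The minimiser is almost surely unique, so $W$ is differentiable on $\Delta_+$ with $\nabla W=\sum_B\lambda_B\nabla W_B$. By (6), $\partial_iW=K/(2\sqrt{q_i})$ whenever $q_i<\rho$, while the partial derivative in a largest coordinate stays bounded. Hence $F=-W$ is Legendre. Bounding $W(y)$ by means of the set that attains the minimum at $q$ gives

$$D_F(y,q)\ge\sum_B\lambda_B(q)D_{-W_B}(y,q).$$

Also $W(q)\ge\sum_B\lambda_B(q)W_B(q)$.

It therefore suffices to find, for each $q\in\Delta_+$ and active $B$, an unbiased estimate whose stability for $-W_B$ is at most $W_B(q)$, uniformly for small $\eta$. The $\lambda_B(q)$-average of these estimates then works for $W$.

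Fix such $q$ and $B$. Put $x=q_B$, $\bar x=x/|x|$ and $\tilde\ell=\ell-\langle\bar x,\ell\rangle\mathbf 1$. We estimate $\tilde\ell$ from $A\sim q$ and $\sigma=\Phi_A(z)$. After enlarging the maximum in the stability from $\Delta$ to the orthant, the coordinates in $B$ separate from each of the others.

**Coordinates in $B$** Alexandrov's theorem [7, §6.4] states that a finite concave function on an open convex set has a second-order Taylor expansion almost everywhere. Let $-H_y$ be the resulting Hessian of $V$ at $y\in(0,\infty)^B$. Then $V$ has curvature at most $|y|H_y$ at $y/|y|$. Applying (2) there to $\psi/|y|$ gives

$$2\mathbb E_\mu\langle\psi,\ell\rangle\le V(y)+\sum_{a\in B}\frac{y_a}{|y|}\mathbb E_\mu\|\psi^a\|_{H_y}^2$$

for $T_B$-valued odd $\psi$.

Take $y=x+\delta|x|\omega_B$, which has a density. By (6), $y_a/|y|\le p_a:=(1+\delta/\rho)\bar x_a$. Let $H=-\nabla^2U_B(x)$. Fatou's lemma, applied to second differences, gives $\mathbb E\|v\|_{H_y}^2\le\|v\|_H^2$ for $v\in T_B$. Averaging over $\omega$ yields

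$$2\mathbb E_\mu\langle\psi,\tilde\ell_B\rangle\le U_B(x)+\sum_{a\in B}p_a\mathbb E_\mu\|\psi^a\|_H^2.$$

Homogeneity gives $Hx=0$, and $\langle x,\tilde\ell_B\rangle=0$. Thus neither side changes when a multiple of $x$ is added to $\psi$, and the inequality holds for all odd $\mathbb R^B$-valued $\psi$.

Apply Lemma 11 with $G=H+2\varepsilon I$. Set $\hat\ell_B=g_A(\sigma)/q_A$ if $A\in B$, and $\hat\ell_B=0$ otherwise. This estimate has mean $\tilde\ell_B$, and

$$\mathbb E\|\hat\ell_B\|_{G^{-1}}^2\le(1+\delta/\rho)\,U_B(\bar x)\le U_B(x)+2\bar V\sum_{i\notin B}\sqrt{q_i}+\varepsilon.\tag{7}$$

By (6), $x$ lies in a compact set on which $U_B$ is smooth. So $G$ and $\hat\ell_B$ are bounded uniformly in $q$ and $z$. The Bregman divergence $D$ of $-U_B+\varepsilon\|\cdot\|_2^2$ satisfies $D(y,x)\ge\varepsilon\|y-x\|_2^2$. The maximum in the stability is therefore attained at distance $O(\eta)$ from $x$, where $D(y,x)=\frac12\|y-x\|_G^2+o(\eta^2)$ uniformly. For small $\eta$, these coordinates contribute at most $\varepsilon$ plus the right side of (7).

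**Coordinates outside $B$** For $i\notin B$ set

$$\hat\ell_i=\frac{\mathbf 1\{A=i\}}{q_i}\sum_{j\in B}\bar x_ju_{ij}(\sigma)-\frac{\mathbf 1\{A\in B\}}{|x|}w_{iA}(\sigma).$$

By (1) its mean is $\tilde\ell_i$. By (6), $\hat\ell_i\ge-2C$ and $\mathbb E\hat\ell_i^2\le5C^2/q_i$.

With $\alpha=K/(2\sqrt{q_i})$, the Bregman divergence in this coordinate is $\alpha(\sqrt y-\sqrt{q_i})^2$. For $\eta\le1$ we have $\tau:=\eta\hat\ell_i\ge-\alpha/2$. Completing the square gives

$$\tau(q_i-y)-\alpha(\sqrt y-\sqrt{q_i})^2\le\frac{q_i\tau^2}{\alpha+\tau}\le\frac{4q_i^{3/2}\tau^2}K.$$

So this coordinate contributes at most $40C^2\sqrt{q_i}/K\le K\sqrt{q_i}/2$.

Adding the contributions, the stability is at most

$$U_B(x)+2\varepsilon+(2\bar V+K/2)\sum_{i\notin B}\sqrt{q_i}\le W_B(q).\qquad∎$$

## C Proof of Corollary 4

The upper bound in Lemma 2(a) is uniform in $q$. Theorem 3 therefore gives $\kappa=\max M$ when a certificate exists, and $\kappa=\infty$ otherwise. Parts (a) and (b) follow from Lemma 2 and the uniform approximation of $M$. For (c), a certificate remains a certificate when the signals are refined.

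Necessity in (d) was shown under "Preparations" in Appendix B. For sufficiency, take the functions in (1) with values in $[0,C]$, where $C>0$. At a point $q$ with support $B$, define for $i\in B$

$$\hat\ell_i=\frac{\mathbf 1\{A=i\}}{q_i}\sum_{j\in B}q_ju_{ij}(\sigma)-w_{iA}(\sigma).$$

This has mean $\ell_i-\langle q,\ell\rangle$ and second moment at most $2C^2/q_i$.

If $V(q)=3C\sum_i\sqrt{q_i}$ has curvature at most $H$ at $q$, then $H\succeq\frac{3C}4\operatorname{diag}(q_i^{-3/2})$ on $T_B$. Hence $\mathbb E\|\hat\ell\|_{H^{-1}}^2\le V(q)$. Now (2) follows from

$$2\mathbb E_\mu\langle\psi,\ell\rangle=2\mathbb E\langle\psi^A,\hat\ell\rangle\le\mathbb E\|\hat\ell\|_{H^{-1}}^2+\mathbb E\|\psi^A\|_H^2.\tag{8}$$

So $V$ is locally stable, and Lemma 7 supplies a certificate. ∎

## D Proofs of Theorems 9 and 10

The $k$-armed bandit is the linear bandit on a simplex, so we treat both together. Certificates exist by Corollary 4(d). Given $q$ with support $B$, let $h_1,\dots,h_r$ be an orthonormal basis in $L^2(q)$ of the mean-zero affine functions. For $H$ positive definite on $T_B$, define

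$$\Gamma(q,H)=\frac14\sum_{j=1}^r\|h_j\|_{H^{-1}}^2.$$

**Lemma 12.** *In a linear bandit, inequality (2), with a number $\gamma$ in place of $V(q)$, holds for all $\mu$ and $\psi$ if and only if $\gamma\ge\Gamma(q,H)$.*

*Proof.* The least-squares estimate $\hat\ell=\ell_A\sum_jh_j(A)h_j$ is unbiased on $B$ and satisfies $\mathbb E\|\hat\ell\|_{H^{-1}}^2\le\Gamma(q,H)$. Sufficiency follows from (8).

For necessity, apply Lemma 11 on $T_B$ with $f=\Pi\ell$. It gives bounded functions $g_a$ with $\sum_ag_a(\ell_a)=\Pi\ell$ for every admissible affine loss. Taking constant losses shows that $\sum_a\|g_a(c)\|_{H^{-1}}^2/q_a\le\gamma$ for $|c|\le1/2$.

The $g_a$ are not known to be measurable. We therefore use Banach's theorem [3] that the integral extends to a positive, translation-invariant linear functional on all bounded functions of bounded support on $\mathbb R$.

Let $\chi\ge0$ be smooth and unimodal, with maximum one and compact support in $(-1/2,1/2)$. Then $\int|\chi'|=2$. For affine $h$ and small $s$, the loss $c+sh$ is admissible whenever $\chi(c)>0$. Integrating the identity for these losses against $\chi$ and translating gives

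$$\sum_a\int\chi(c-sh(a))\,g_a(c)\,dc=s\Big(\int\chi\Big)\Pi h.$$

Differentiate at $s=0$, which is allowed because the difference quotients of $\chi$ converge uniformly. With $\bar g_a=-\frac12\int\chi'g_a$, we obtain $\sum_ah(a)\bar g_a=\frac12(\int\chi)\Pi h$. By Cauchy–Schwarz and then Bessel's inequality in $L^2(q)$,

$$\gamma\ge\sum_a\frac{\|\bar g_a\|_{H^{-1}}^2}{q_a}\ge\sum_j\Big\|\sum_ah_j(a)\bar g_a\Big\|_{H^{-1}}^2=\Big(\int\chi\Big)^2\Gamma(q,H).$$

Let $\int\chi\to1$. ∎

The lemma gives two comparison principles. Let $R$ be continuous on $\Delta$. Write $H_q=-\nabla^2R(q)$ for its negative Hessian along the face whose relative interior contains $q$, and assume $H_q$ is positive definite wherever it is used. At vertices, $\Gamma=0$.

- **Upper comparison.** If $R$ is concave, smooth in the relative interior of every face and satisfies $\Gamma(q,H_q)\le R(q)$, then it is locally stable. Hence $M\le R$.
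- **Lower comparison.** If $M-R$ is minimised at $q$ and $R$ is smooth near $q$ within its face, then $M$ has curvature at most $H_q$ at $q$. Hence $M(q)\ge\Gamma(q,H_q)$.

*Proof of Theorem 9.* Here every function on the actions is affine. Adjoin the constant function, whose $H^{-1}$-norm is zero, and change to the orthonormal basis $e_a/\sqrt{q_a}$. This gives $\Gamma(q,H)=\sum_{a\in B}\|e_a\|_{H^{-1}}^2/(4q_a)$.

For $R(q)=\sum_a\sqrt{q_a}$ we have $H_q=\frac14\operatorname{diag}(q_a^{-3/2})$ on $T_B$, and

$$\|e_a\|_{H_q^{-1}}^2=4q_a^{3/2}\Big(1-\frac{q_a^{3/2}}{\sum_bq_b^{3/2}}\Big).$$

Therefore

$$\Gamma(q,H_q)=R(q)-\frac{\sum_aq_a^2}{\sum_aq_a^{3/2}}\in[R(q)-1,\,R(q)].$$

Upper comparison gives $M\le R$. Lower comparison shows that the minimum of $M-R$ is at least $-1$.

For $k=2$, write $q=(x,1-x)$ and take $R=\sqrt{x(1-x)}$. Then $\Gamma(q,H_q)=1/(4x(1-x)|R''|)=R$, and the two comparisons give $M=R$. ∎

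*Proof of Theorem 10.* Consider $R=\sqrt{c\,(\operatorname{Ent}-c_0)^+}$ with $c>0$. Wherever $R>0$,

$$H_q=\frac c{2R}\operatorname{diag}(1/q_a)+\frac{c^2}{4R^3}ww^\top\quad\text{on }T_B,\qquad w_a=\log q_a.$$

For the upper bound take $c=d/2$ and $c_0=0$. Dropping the second term gives $\|h_j\|_{H_q^{-1}}^2\le2R/c$. Since $r\le d$, we get $\Gamma(q,H_q)\le R$, and so $M\le R$.

For the lower bound take $c=(d-1)/2$ and $c_0=\log d$. Suppose that $M-R$ has a negative minimum at $q$. Then $R(q)>0$, so $q$ is supported on more than $d$ actions. General position gives $r=d$.

Choose the basis so that $h_1,\dots,h_{d-1}$ are orthogonal to $w$ in $L^2(q)$. For $j<d$, the vector $v_a=(2R/c)\,q_ah_j(a)$ lies in $T_B$ and satisfies $\langle v,w\rangle=0$. Hence

$$\|h_j\|_{H_q^{-1}}^2\ge2\langle v,h_j\rangle-\|v\|_{H_q}^2=\frac{2R}c.$$

Lower comparison now gives $M(q)\ge(d-1)R(q)/(2c)=R(q)$, a contradiction. ∎
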